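# CutSHAP: PolySHAP is a Random-Order Value in $k$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is both the best linear fit to a game and the average marginal contribution over a random order of the players. The first description leads to KernelSHAP and the second to permutation sampling. PolySHAP extends the first to polynomials of degree $k$. We ask what becomes of the second.

We show that it extends exactly, with the random order replaced by a random point set. Place the players independently in $\mathbb R^k$ with density proportional to $(1+\|z\|^2)^{-(k+2)/2}$, and evaluate the game on the coalitions that lie below some hyperplane. A unique polynomial of degree at most $k$ interpolates these values, and *its expectation is the $k$-PolySHAP representation*. The resulting unbiased estimator uses one evaluation per coefficient. Every draw is efficient, gives zero to null players, and is exact on games of order $k$.

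Moreover, the order-$k$ leverage score of a coalition equals the probability that a hyperplane cuts it off in this way. This gives a closed form for these scores, which the PolySHAP paper left open. It also shows that order-1 scores dominate them up to a sharp factor of order $\sqrt k$.

## 1 Introduction

Shapley values divide the value of a game $\nu:2^D\to\mathbb R$ among the players $D=\{1,\dots,d\}$. In explainable AI, each evaluation of $\nu$ costs at least one model call, so the values are usually estimated. Two classical formulas underlie most estimators.

The *least squares formula* (Charnes et al., 1988) identifies the Shapley values with the coefficients of a weighted linear fit to $\nu$. Fumagalli, Witter and Musco (2026) fit a polynomial of degree $k$ instead. Their $k$-PolySHAP representation, which we write $P_k\nu$, still determines the Shapley values. Its coefficients are the Faith-Shap interaction indices (Tsai et al., 2023).

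The *random-order formula* (Shapley, 1953) can be read as a statement about interpolation. An order of the players has $d+1$ prefixes. Exactly one affine function agrees with $\nu$ on them, and its coefficients are the marginal contributions. For $k=1$, the two formulas therefore say that

$$\text{least squares fit}=\mathbb E\,[\text{interpolant on the prefixes of a random order}].$$

Is there such an identity for higher $k$? It would require a substitute for "prefix" that supplies exactly as many coalitions as there are monomials. It would also require a distribution under which the coefficients of all orders are correct simultaneously.

We find both. The prefixes of an order are the sets that a threshold cuts from points on a line, and we use the sets that a hyperplane cuts from points in $\mathbb R^k$. On the line, any continuous distribution of points works. In higher dimensions the distribution matters, and Student's $t$ with two degrees of freedom gives the identity.

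**Contributions.**

- We prove a random-order formula for the whole $k$-PolySHAP representation, for all $d$ and $k$ (Theorem 4.4). It gives an unbiased estimator, *CutSHAP*, which for $k=1$ is permutation sampling.
- We derive the order-$k$ leverage scores in closed form (Theorem 5.1) and determine how far they are from the order-1 scores (Corollary 5.2).
- We characterize the designs that could replace prefixes. We also show that no other rotation-invariant law works for all orders, and that only $k$-additive interaction frontiers admit such a formula (Theorem 6.1).

## 2 Related Work

**Regression Estimators.** KernelSHAP (Lundberg and Lee, 2017) subsamples the linear regression, and Musco and Witter (2025) compute its leverage scores. Fumagalli, Witter and Musco (2026, Section 4.3) report that no closed form is known at higher orders, and recommend order-1 scores on empirical grounds. OddSHAP (Fumagalli, Butler, Kang, Ramchandran and Witter, 2026) restricts the regression to odd terms. Uribarri and Matakos (2026) show that $\Theta(d^{\lceil k/2\rceil})$ evaluations are necessary and sufficient for the Shapley values of an order-$k$ game. Our target is the entire polynomial.

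**Unbiased Estimators.** The Shapley–Taylor index (Sundararajan et al., 2020) has a permutation formula, but differs from the least squares fit. SHAP-IQ (Fumagalli et al., 2023) and SVARM-IQ (Kolpaczki et al., 2024) estimate interactions by Monte Carlo averaging.

Closest to our theorem is *volume sampling* (Ben-Tal and Teboulle, 1990; Dereziński and Warmuth, 2017). In any regression, interpolating on a basis of rows drawn proportionally to its squared determinant is unbiased, and the inclusion probabilities are the leverage scores. Volume sampling can draw any basis, however, so it credits null players. For example, with $d=3$ and $k=1$, interpolating $x_1x_2$ on $\emptyset,\{1\},\{2\},D$ returns $x_3$. Our designs have the same two properties and never credit a null player.

**Geometry and Interpolation.** Low-degree interpolation on families of bounded VC dimension is due to Gurvits (1997) and Smolensky (1997). For hyperplane arrangements it goes back to Varchenko and Gelfand (1987). Our point distribution belongs to the beta-prime family, and the independence of shape and position in Lemma A.2 is an instance of the decomposition of Ruben and Miles (1980). Gusakova and Kabluchko (2025) and Kabluchko and Panzo (2025) study Radon partitions of beta-prime points. Our equation (4) describes a special case, which we rederive. We know of no earlier connection between these objects and Shapley regression.

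## 3 Preliminaries on Games and Polynomials

**Notation.** Let $d\ge2$ and $1\le k\le d$. We view games as multilinear polynomials in $x_i=\mathbb 1[i\in S]$, with monomials $u_T=\prod_{i\in T}x_i$. The space $\mathcal V_k$ of games of degree at most $k$ has dimension $d'+1$, where $d'=\sum_{j=1}^k\binom dj$. For $S\cap T=\emptyset$, let

$$\Delta_T\nu(S)=\sum_{L\subseteq T}(-1)^{|T\setminus L|}\nu(S\cup L).$$

A *$p$-random* subset contains each element independently with probability $p$, and $\mathbb E_p$ averages over it. We write $B$ for the beta function and $(s)_m=s(s+1)\cdots(s+m-1)$.

A player is *null* if the game does not depend on that player. A map between games *respects null players* if every null player of its input is null in its output.

**PolySHAP.** Let $\mathcal U$ be the space of games that vanish at $\emptyset$ and $D$. For $0<s=|S|<d$, the Shapley weight is $\mu(S)=\binom{d-2}{s-1}^{-1}=(d-1)B(s,d-s)$. It defines an inner product on $\mathcal U$:

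$$\langle f,g\rangle_\mu=\sum_{0<|S|<d}\mu(S)f(S)g(S)=(d-1)\int_0^1\frac{\mathbb E_p[fg]}{p(1-p)}\,dp. \tag{1}$$

The $k$-PolySHAP representation $P_k\nu$ minimizes $\|\nu-f\|_\mu$ over all $f\in\mathcal V_k$ with $\nu-f\in\mathcal U$. Its residual is orthogonal to $\mathcal V_k\cap\mathcal U$. Setting $P_0\nu=\nu(\emptyset)$, we have $P_{j-1}P_j=P_{j-1}$ for all $j\ge1$.

An *interaction frontier* $\mathcal I$ is a family of sets of size at least two. The fit $P_{\mathcal I}$ is defined in the same way, using the span of $\mathcal V_1$ and $\{u_T:T\in\mathcal I\}$. The $k$-additive frontier $\mathcal I_{\le k}$ contains all sets of sizes $2,\dots,k$ and gives $P_k$.

## 4 A Random-Order Formula for PolySHAP

### 4.1 Interpolation on Cuts

Give player $i$ the coordinates

$$z_{im}=g_{im}/\sqrt{W_i},\qquad m=1,2,\dots, \tag{2}$$

where the $g_{im}$ are standard normal, the $W_i$ are exponential with mean 2, and all are independent. The point $z_i^{(j)}=(z_{i1},\dots,z_{ij})$ has density proportional to $(1+\|z\|^2)^{-(j+2)/2}$. Almost surely the points are in general affine position in every dimension, which we assume throughout.

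**Definition 4.1.** For $j\ge 1$, a coalition $S$ is a **$j$-cut** if some affine function $\lambda$ on $\mathbb R^{j-1}$ satisfies

$$z_{ij}<\lambda(z_i^{(j-1)})\ \text{ for } i\in S,\qquad z_{ij}>\lambda(z_i^{(j-1)})\ \text{ for } i\notin S.$$

Let $\mathcal C_j$ be the family of $j$-cuts, and let $\mathcal C_0=\{\emptyset\}$.

The 1-cuts are the prefixes of a uniformly random order. The 2-cuts are the sets of points below a line.

**Lemma 4.2.** The following hold for $0\le j\le d$.

1. The families $\mathcal C_j$ increase with $j$, with $D\in\mathcal C_1$ and $|\mathcal C_j|=\dim\mathcal V_j$.
2. If $|T|=j\ge1$, exactly one subset $R_T\subseteq T$ is not of the form $S\cap T$ with $S\in\mathcal C_{j-1}$.
3. Every game $\nu$ agrees on $\mathcal C_j$ with a unique $Q_j\nu\in\mathcal V_j$.

For $|T|=j$, let $S_T$ be the set of players strictly below the hyperplane through $\{z_i^{(j)}:i\in T\}$. These players play the role of the predecessors of $T$. Define

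$$w_T=\prod_{i\in R_T}x_i\prod_{i\in T\setminus R_T}(x_i-1).$$

**Proposition 4.3 (Newton Form).** For $1\le j\le d$,

$$Q_j\nu=Q_{j-1}\nu+\sum_{|T|=j}\Delta_T\nu(S_T)\,w_T. \tag{3}$$

### 4.2 The Expected Interpolant

**Theorem 4.4 (PolySHAP is a Random-Order Value).** For every game $\nu$ and every $1\le k\le d$,

$$\mathbb E[Q_k\nu]=P_k\nu.$$

In words, the weighted regression over all $2^d$ coalitions is the average of the exact fits on $k$-cuts.

We prove the theorem by induction on (3), using two properties of the law (2). First, the probability mass below the hyperplane through $j$ points has distribution $\mathrm{Beta}(j,j)$, which makes the top coefficients correct. Second, $S_T$ and $R_T$ are independent, which makes the lower coefficients correct. All proofs are in Appendix A.

Applying the theorem to the player set $T$, with $|T|=j\ge2$, gives the law of $R_T$:

$$\Pr[R_T=R]=\binom{j-2}{|R|-1}\Big/\binom{2j-2}{j-1}\qquad\text{for }\emptyset\ne R\subsetneq T. \tag{4}$$

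**Example.** Take $\nu=x_1x_2x_3$ and $k=2$. For the points $(0,0),(1,1),(2,0)$, every coalition except $\{2\}$ is a cut, and $Q_2\nu=x_1x_2+x_2x_3-x_2$. For random points, each of the six nonempty proper subsets is equally likely to be missing. The average of the six interpolants is

$$\tfrac12(x_1x_2+x_1x_3+x_2x_3)-\tfrac16(x_1+x_2+x_3)=P_2\nu.$$

### 4.3 CutSHAP Algorithm

Expanding (3) gives the coefficients of $Q_k\nu$ directly.

**Algorithm 1 (CutSHAP, one draw).**

1. Draw points in $\mathbb R^k$ according to (2).
2. For each $T$ with $1\le|T|\le k$, find $S_T$ and $R_T$.
3. Compute each $\Delta_T\nu(S_T)$, evaluating every coalition only once.
4. For $1\le|A|\le k$, return

$$\hat\phi_A=\sum_{T\supseteq A,\ |T|\le k}(-1)^{|T\setminus A|}\,\mathbb 1[R_T\subseteq A]\,\Delta_T\nu(S_T). \tag{5}$$

**Corollary 4.5.** The estimate $\hat\phi_A$ is unbiased for the coefficient of $u_A$ in $P_k\nu$. Every draw has the following properties.

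1. It uses $d'+1$ evaluations and is exact on $\mathcal V_k$.
2. It satisfies $\sum_A\hat\phi_A=\nu(D)-\nu(\emptyset)$.
3. The estimate $\hat\phi_A$ depends on $\nu$ only through $\Delta_A\nu$, and is zero if $\Delta_A\nu\equiv0$.

Moreover, if $n_A$ counts the supersets of $A$ of size at most $k$, then

$$\operatorname{Var}\hat\phi_A\le\frac{n_A^2}{B(k,k)}\cdot\frac{\|\nu-P_k\nu\|_\mu^2}{d-1}.$$

No smaller budget can recover all of $\mathcal V_k$, since this space has dimension $d'+1$. By Theorem 4.3 of Fumagalli, Witter and Musco (2026), $\sum_{A\ni i}\hat\phi_A/|A|$ is also an unbiased estimate of the $i$-th Shapley value.

**Computational Complexity.** Finding $S_T$ and $R_T$ takes two linear systems of size $|T|$ and one pass over the players. For fixed $k$, a draw costs $O(dd')$ operations besides the game evaluations. No regression is solved.

## 5 Leverage Scores are Cut Probabilities

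Let $\ell_k(S)$ be the leverage score of $S$ in the constrained $k$-PolySHAP regression, for $0<|S|<d$. It is the $S$-th diagonal entry of the orthogonal projector onto $\{\sqrt\mu\,f:f\in\mathcal V_k\cap\mathcal U\}$. The scores sum to $d'-1$.

Musco and Witter (2025) prove that $\ell_1(S)=1/\binom d{|S|}$. This is also the probability that $S$ is a prefix of a random order, and the agreement persists at every order.

**Theorem 5.1.** Let $s=|S|$ and $t=d-s$ be positive. Then $\ell_k(S)=\Pr[S\in\mathcal C_k]$, and

$$\binom ds\ell_k(S)=1+\sum_{j=2}^k\frac{2j-1}{j\binom{d+j-1}{j-1}}\sum_{r=1}^{j-1}\binom jr\binom{j-2}{r-1}\binom{s-r+j-1}{j-1}\binom{t+r-1}{j-1}.$$

The $j$-th summand equals $\binom dj q_j(s)$, where $q_j$ is the law of $|R|+\mathrm{Binomial}(d-j,p)$. Here $R$ has law (4) and is independent of the binomial variable, and $p\sim\mathrm{Beta}(j,j)$.

For example,

$$\ell_3(S)=\binom ds^{-1}\left(1+\frac{3st}{d+1}+\frac{5st(st-1)}{(d+1)(d+2)}\right),$$

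and dropping the last term gives $\ell_2(S)$.

**Exact Sampling.** Let $q_1$ be uniform on $\{1,\dots,d-1\}$. Choose $j=1$ with weight $d-1$, or $j\in\{2,\dots,k\}$ with weight $\binom dj$. Draw a size from $q_j$, then a uniform coalition of that size. This samples exactly in proportion to $\ell_k$.

**The Cost of Order-1 Scores.** We compare the two normalized distributions through

$$\kappa_{d,k}=\max_S\frac{\ell_k(S)/(d'-1)}{\ell_1(S)/(d-1)}.$$

Let $c_k=4^{1-k}/B(k,k)\sim2\sqrt{k/\pi}$ be the maximum of the $\mathrm{Beta}(k,k)$ density.

**Corollary 5.2.** For $2\le k\le d$,

$$\kappa_{d,k}\le c_k\,\frac{d-1}{d-k+1},\qquad\text{and}\qquad\lim_{d\to\infty}\kappa_{d,k}=c_k\ \text{ for fixed }k.$$

Furthermore, $\kappa_{d,k}=O(\sqrt k)$ uniformly in $d$.

The constants for $k=2,3,4$ are $3/2$, $15/8$ and $35/16$. This accounts for the small variation between orders that the PolySHAP paper observed.

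The corollary also gives a guarantee for the sampling distribution recommended there. Consider a regression of rank $n$ whose rows are drawn independently, with probabilities at least $1/\kappa$ times their normalized leverage scores, and then reweighted. By the standard analysis (see Woodruff, 2014), $O(\kappa n(\log(n/\delta)+1/(\epsilon\delta)))$ rows give a loss within a factor $1+\epsilon$ of optimal with probability $1-\delta$. Hence $k$-PolySHAP with uniformly sampled sizes attains this guarantee with

$$m=O\!\left(\sqrt k\,\Big(d'\log\frac{d'}\delta+\frac{d'}{\epsilon\delta}\Big)\right).$$

## 6 Which Designs, Laws and Frontiers are Possible

A family $\mathcal C$ *shatters* $T$ if every subset of $T$ has the form $S\cap T$ with $S\in\mathcal C$. A family of size $d'+1$ that shatters no set of size $k+1$ is called a *maximum class* of VC dimension $k$.

**Theorem 6.1.**

1. **Designs.** Suppose a map from games to $\mathcal V_k$ reads only a fixed family $\mathcal C$ of $d'+1$ coalitions and is exact on $\mathcal V_k$. Then it is interpolation on $\mathcal C$. It respects null players if and only if $\mathcal C$ is a maximum class of VC dimension $k$.
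2. **Laws.** Let the $W_i$ in (2) be independent copies of any positive random variable $W$. Then $\mathbb E Q_k=P_k$ for all $d$ and $k$ if and only if $W$ is exponential.
3. **Frontiers.** The fit $P_{\mathcal I}$ is an average of maps that respect null players if and only if $\mathcal I=\mathcal I_{\le k}$ for some $k\ge1$.

For $k=1$, a maximum class containing $\emptyset$ and $D$ is a chain of prefixes, since two incomparable members would shatter a pair. Part 1 thus identifies maximum classes as the higher-order counterpart of permutations.

By Schoenberg's theorem (1938), a random sequence whose initial segments are all rotation invariant is a scale mixture of standard Gaussian sequences. Part 2 therefore says that, up to scale, (2) is the only such law without an atom at zero that works for every order.

## 7 Conclusion & Future Work

The agreement between least squares and random orders holds at every polynomial degree, once the players are placed in a space of matching dimension. This yields an unbiased estimator of the full PolySHAP representation and an exact description of its leverage scores.

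We report no experiments, and we do not claim that CutSHAP has lower error than regression in general. As in permutation sampling, a top-order coefficient uses only a few of the evaluations in each draw. Our variance bound for lower orders ignores cancellation, and we have not determined whether $n_A^2$ can be replaced by $O_k(n_A)$. We also leave open whether the point distribution is unique when only one fixed order $k\ge2$ is required.

## A Proofs

### A.1 Interpolation on Cuts

*Proof of Lemma 4.2.* Clearly $\emptyset,D\in\mathcal C_1$. If $j\ge2$ and $\lambda$ witnesses $S\in\mathcal C_{j-1}$, then $y\mapsto M(\lambda(y_1,\dots,y_{j-2})-y_{j-1})$ witnesses $S\in\mathcal C_j$ for large $M$.

The affine functions on $\mathbb R^{j-1}$ form a space of dimension $j$. In it, the equations $\lambda(z_i^{(j-1)})=z_{ij}$ define $d$ hyperplanes, whose regions correspond bijectively to the $j$-cuts. By general position, any $j$ of these hyperplanes meet in a single point, and no $j+1$ meet. Such an arrangement has $\sum_{m\le j}\binom dm$ regions. This proves part 1.

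The traces of $\mathcal C_{j-1}$ on $T$ are the $(j-1)$-cuts of the points of $T$, because a witness can be perturbed to avoid all other points. For $|T|=j$, the same count gives $2^j-1$ traces. This proves part 2.

Consequently,

$$w_T(S)=(-1)^{|T\setminus R_T|}\,\mathbb 1[S\cap T=R_T] \tag{6}$$

vanishes on $\mathcal C_{|T|-1}$. Given $|A|>j$, choose $T\subseteq A$ of size $j+1$. The game $u_{A\setminus T}w_T$ vanishes on $\mathcal C_j$, and it equals $u_A$ plus a combination of monomials indexed by proper subsets of $A$. By induction on $|A|$, the monomial $u_A$ agrees on $\mathcal C_j$ with an element of $\mathcal V_j$ that involves only players in $A$.

Restriction from $\mathcal V_j$ to $\mathbb R^{\mathcal C_j}$ is thus surjective. The dimensions agree, so it is bijective. ∎

To compute $R_T$ when $|T|=j\ge2$, solve

$$\sum_{i\in T}\beta_i=0,\qquad\sum_{i\in T}\beta_iz_i^{(j-2)}=0,\qquad\sum_{i\in T}\beta_iz_{i,j-1}=1.$$

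Every affine $\lambda$ satisfies $\sum_i\beta_i(\lambda(z_i^{(j-2)})-z_{i,j-1})=-1$. Hence $\{i:\beta_i>0\}$ is not a $(j-1)$-cut of $T$, so it equals $R_T$. For $|T|=1$ we have $R_T=T$.

*Proof of Proposition 4.3.* Let $|T|=j$. An affine function can take arbitrary values at the points $z_i^{(j-1)}$ with $i\in T$. We can therefore perturb the hyperplane through $T$ to put any $L\subseteq T$ below it and $T\setminus L$ above it, without crossing another point. So $S_T\cup L\in\mathcal C_j$ for every $L\subseteq T$.

For $f\in\mathcal V_j$, the difference $\Delta_Tf$ is constant and equals the coefficient of $u_T$. That coefficient in $Q_j\nu$ is therefore $\Delta_T(Q_j\nu)(S_T)=\Delta_T\nu(S_T)$.

It follows that $Q_j\nu-\sum_{|T|=j}\Delta_T\nu(S_T)w_T$ lies in $\mathcal V_{j-1}$. It agrees with $\nu$ on $\mathcal C_{j-1}$, so it equals $Q_{j-1}\nu$. ∎

Since $u_T-w_T$ lies in $\mathcal V_{|T|-1}$ and agrees with $u_T$ on $\mathcal C_{|T|-1}$, we also have

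$$w_T=u_T-Q_{|T|-1}u_T. \tag{7}$$

### A.2 PolySHAP is a Random-Order Value

The first lemma is the top-order formula of Tsai et al. (2023). We include a short proof.

**Lemma A.1.** Let $|T|=j\ge 1$. The coefficient of $u_T$ in $P_j\nu$ is $\Lambda_T(\nu):=\mathbb E\,\Delta_T\nu(S)$, where $p\sim\mathrm{Beta}(j,j)$ and $S$ is a $p$-random subset of $D\setminus T$.

*Proof.* On $\mathcal V_j$, the functional $\Lambda_T$ returns the coefficient of $u_T$. It remains to show that $\Lambda_T(e)=0$ for $e=\nu-P_j\nu\in\mathcal U$. We have

$$\mathbb E_p\Delta_Te=\frac{\mathbb E_p\big[e\prod_{i\in T}(x_i-p)\big]}{(p(1-p))^j}.$$

Integrating against the $\mathrm{Beta}(j,j)$ density gives, with $s=|S|$,

$$\Lambda_T(e)=\frac1{B(j,j)}\sum_{0<|S|<d}B(s,d-s)\,e(S)\,\psi(S),$$

where

$$\psi(S)=\mathbb E_{p\sim\mathrm{Beta}(s,d-s)}\prod_{i\in T}(x_i-p)=\sum_{A\subseteq T}(-1)^{|A|}\frac{(s)_{|A|}}{(d)_{|A|}}\,u_{T\setminus A}(S).$$

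Since $s=\sum_ix_i$, the last expression defines an element of $\mathcal V_j$. It vanishes at $\emptyset$ and $D$. Thus $\Lambda_T(e)$ is a multiple of $\langle e,\psi\rangle_\mu=0$. ∎

**Lemma A.2.** Let $|T|=j\ge 1$. Then $S_T$ is distributed as a $p$-random subset of $D\setminus T$ with $p\sim\mathrm{Beta}(j,j)$, and it is independent of $R_T$.

*Proof.* Let $G=(g_{im})_{i\in T,\,m\le j}$, let $v=(\sqrt{W_i})_{i\in T}$, and put $\hat v=v/\|v\|$. Define

$$\gamma=G^\top\hat v,\qquad G'=G-\hat v\gamma^\top.$$

Given $v$, the vector $\gamma$ is standard normal and independent of $G'$, and the law of $G'$ depends only on $\hat v$. The sum of independent exponential variables with equal means is independent of their proportions, so $\|v\|$ is independent of $\hat v$. Hence $\gamma$, $\|v\|$ and $(\hat v,G')$ are mutually independent.

Let $b_i$ be row $i$ of $G'$ divided by $\hat v_i$. Then

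$$z_i^{(j)}=\frac{\gamma+b_i}{\|v\|},\qquad\sum_{i\in T}\hat v_i^2\,b_i=0.$$

Translations and positive dilations preserve cuts, so $R_T$ is a function of $(\hat v,G')$. The second identity shows that the hyperplane through the $b_i$ contains the origin. Let $n$ be its upward unit normal, which is also a function of $(\hat v,G')$. The hyperplane through the points of $T$ is then

$$\{z:\langle n,z\rangle=h\},\qquad h=\frac{\langle n,\gamma\rangle}{\|v\|}.$$

The numerator is standard normal and independent of $(v,G')$. Therefore $h$ is independent of $R_T$. Since $\|v\|^2\sim\chi^2_{2j}$, the density of $h$ is proportional to $(1+h^2)^{-j-1/2}$.

Now condition on all variables belonging to $T$. By rotation invariance, each other player lies below the hyperplane independently with probability

$$p=F(h):=\frac12\Big(1+\frac h{\sqrt{1+h^2}}\Big),$$

where $F$ is the distribution function of $z_{11}$. This conditional law depends only on $h$, so $S_T$ is independent of $R_T$.

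Finally, $F'(h)=\frac12(1+h^2)^{-3/2}$ and $4p(1-p)=(1+h^2)^{-1}$. The density of $p$ is thus proportional to $(p(1-p))^{j-1}$. ∎

*Proof of Theorem 4.4.* By Lemma A.1, the game $P_j\nu-\sum_{|T|=j}\Lambda_T(\nu)u_T$ lies in $\mathcal V_{j-1}$, so $P_{j-1}$ fixes it. Using $P_{j-1}P_j=P_{j-1}$, we obtain

$$P_j\nu=P_{j-1}\nu+\sum_{|T|=j}\Lambda_T(\nu)\,(u_T-P_{j-1}u_T). \tag{8}$$

We have $Q_0=P_0$. Suppose that $\mathbb EQ_{j-1}=P_{j-1}$. By Lemma A.2 and (7),

$$\mathbb E[\Delta_T\nu(S_T)\,w_T]=\mathbb E[\Delta_T\nu(S_T)]\;\mathbb E[w_T]=\Lambda_T(\nu)\,(u_T-P_{j-1}u_T).$$

Taking expectations in (3) and comparing with (8) gives $\mathbb EQ_j=P_j$. ∎

*Proof of (4).* Take $T$ as the player set. By (6), (7) and Theorem 4.4, the residual $\rho=u_T-P_{j-1}u_T\in\mathcal U$ satisfies $\rho(R)=(-1)^{j-|R|}\Pr[R_T=R]$. It is orthogonal to

$$\mathcal V_{j-1}\cap\mathcal U=\Big\{f\in\mathcal U:\sum_R(-1)^{|R|}f(R)=0\Big\}.$$

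Hence $\mu(R)\rho(R)$ is proportional to $(-1)^{|R|}$, and $\Pr[R_T=R]$ is proportional to $\binom{j-2}{|R|-1}$. Vandermonde's identity gives the normalization. ∎

*Proof of Corollary 4.5.* Unbiasedness is Theorem 4.4. All evaluated coalitions lie in $\mathcal C_k$, so properties 1 and 2 follow from Lemma 4.2. Property 3 follows from (5), because $\Delta_T=\Delta_{T\setminus A}\Delta_A$.

Let $e=\nu-P_k\nu$, so that the estimation error is $Q_ke$. Fix $|T|=j$ and apply Cauchy–Schwarz with the weights $p^{|L|}(1-p)^{j-|L|}$ for $L\subseteq T$. Their reciprocals sum to $(p(1-p))^{-j}$, so

$$\mathbb E_p(\Delta_Te)^2\le(p(1-p))^{-j}\,\mathbb E_p[e^2].$$

Lemma A.2 and (1) now give

$$\mathbb E\,(\Delta_Te(S_T))^2\le\frac{\|e\|_\mu^2}{(d-1)B(j,j)}.$$

Apply Minkowski's inequality to the $n_A$ terms of (5), and use $B(j,j)\ge B(k,k)$. ∎

### A.3 Leverage Scores are Cut Probabilities

*Proof of Theorem 5.1.* Let $\delta_S\in\mathcal U$ be the indicator of the coalition $S$. On $\mathcal U$, the map $P_k$ is conjugate to the projector defining $\ell_k$ by the diagonal matrix $\sqrt\mu$. Their diagonals agree, so $\ell_k(S)=(P_k\delta_S)(S)$.

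If $S\in\mathcal C_k$, then $(Q_k\delta_S)(S)=1$. Otherwise $Q_k\delta_S=0$. Theorem 4.4 therefore gives $\ell_k(S)=\Pr[S\in\mathcal C_k]$.

Next, $\Delta_T\delta_S(S_T)=(-1)^{|T\setminus S|}\mathbb 1[S\setminus T=S_T]$. Apply (3) to $\delta_S$ and evaluate at $S$. Together with (6), this yields

$$\mathbb 1[S\in\mathcal C_j]-\mathbb 1[S\in\mathcal C_{j-1}]=\sum_{|T|=j}\mathbb 1[S=S_T\cup R_T].$$

For $j\ge2$, Lemma A.2 and (4) show that $|S_T\cup R_T|$ has law $q_j$. Sum over all $S$ of size $s$ and take expectations. By symmetry of the players,

$$\binom ds\big(\ell_j(S)-\ell_{j-1}(S)\big)=\binom dj q_j(s).$$

The base case $\binom ds\ell_1(S)=1$ holds because exactly one prefix has size $s$. The beta-binomial probabilities are

$$\Pr[|S_T|=s-r]=\binom{s-r+j-1}{j-1}\binom{t+r-1}{j-1}\Big/\binom{d+j-1}{2j-1}. \tag{9}$$

Convolving (9) with the law of $|R_T|$ gives the stated formula, since

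$$\frac{\binom dj}{\binom{d+j-1}{2j-1}\binom{2j-2}{j-1}}=\frac{2j-1}{j\binom{d+j-1}{j-1}}.\qquad∎$$

*Proof of Corollary 5.2.* The ratio $\kappa_{d,k}$ is $d-1$ times the largest point mass of the mixture of $q_1,\dots,q_k$ described in Section 5.

Each binomial probability with $d-j$ trials integrates over $p\in[0,1]$ to $1/(d-j+1)$. The beta density is at most $c_j$, and convolution cannot increase the largest point mass. Hence $q_j(s)\le c_j/(d-j+1)$ for $j\ge2$. Since $c_1=1$ and $c_{j+1}/c_j=(2j+1)/(2j)>1$, the first bound follows.

For fixed $k$ and $d\to\infty$, the weight of $q_k$ in the mixture tends to one. By (9), $(d-1)q_k(\lfloor d/2\rfloor)\to c_k$. This proves the limit.

For the uniform bound, if $j\le d/2$ then $(d-1)q_j(s)\le2c_j$. If $j>d/2$, Stirling's formula gives

$$q_j(s)\le\max_r\binom jr\binom{j-2}{r-1}\Big/\binom{2j-2}{j-1}=O(j^{-1/2}).$$

In both cases $(d-1)q_j(s)=O(\sqrt j)$. ∎

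### A.4 Designs, Laws and Frontiers

*Proof of Theorem 6.1, part 1.* Exactness makes restriction from $\mathcal V_k$ to $\mathbb R^{\mathcal C}$ injective, hence bijective. So the map is the interpolation operator $Q$.

Suppose $Q$ respects null players and $|T|=k+1$. Then $u_T-Qu_T$ is a nonzero function of $S\cap T$ that vanishes on $\mathcal C$, so $T$ is not shattered.

Conversely, suppose no set of size $k+1$ is shattered. The reduction in the proof of Lemma 4.2 then applies, and shows that $Qu_A$ involves only players in $A$. By linearity, $Q$ respects null players. ∎

*Proof of part 2.* Cuts are invariant under scaling, so every exponential law works.

Conversely, suppose the identity holds for $W$. Let $N$ be an independent standard normal variable, let $F$ be the distribution function of $N/\sqrt W$, and let $\Sigma_k=W_1+\dots+W_k$. For any $W$, the decomposition in Lemma A.2 shows that $S_T$ is $F(h_k)$-random when $|T|=k$, with $h_k$ distributed as $N/\sqrt{\Sigma_k}$.

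For $A\supseteq T$, the expected coefficient of $u_T$ in $Q_ku_A$ is thus $\mathbb E\,F(h_k)^{|A|-k}$. By Lemma A.1, these are the moments of $\mathrm{Beta}(k,k)$. As $d$ is arbitrary, $F(h_k)\sim\mathrm{Beta}(k,k)$.

Fix $h>0$ and put $y=2F(h)-1$, so that $0<y<1$ and $y'>0$. We now have two expressions for the density of $h_k$, both continuous on $(0,\infty)$:

$$\frac1{\sqrt{2\pi}}\,\mathbb E\big[\sqrt{\Sigma_k}\,e^{-h^2\Sigma_k/2}\big]=c_k\,(1-y^2)^{k-1}\,\frac{y'}2.$$

Let $L(h)=\mathbb E\,e^{-h^2W/2}$. After reweighting its law by $e^{-h^2W/2}/L$, the variable $W$ has finite positive mean $M=-L'/(hL)$. By the law of large numbers in $L^1$, the left side is asymptotic to $L^k\sqrt{kM/(2\pi)}$ as $k\to\infty$.

Since $c_k\sim2\sqrt{k/\pi}$, taking $k$-th roots gives $L=1-y^2$. Comparing the remaining factors gives

$$y'=(1-y^2)\sqrt{M/2},\qquad\text{where}\quad M=\frac{2yy'}{h(1-y^2)}.$$

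Hence $y'=y(1-y^2)/h$ on $(0,\infty)$, and $y^2/(1-y^2)=ch^2$ for some $c>0$. So $L(h)=1/(1+ch^2)$. By uniqueness of Laplace transforms, $W$ is exponential. ∎

*Proof of part 3.* For $\mathcal I_{\le k}$, the claim follows from Theorem 4.4 and part 1.

Conversely, if $P_{\mathcal I}$ is such an average, then it respects null players itself. If $\mathcal I=\mathcal I_{\le d}$ we are done. Otherwise, let $A\notin\mathcal I$ have the smallest size $k+1\ge2$, so that $\mathcal I\supseteq\mathcal I_{\le k}$.

The fit $P_{\mathcal I}u_A$ involves only monomials indexed by proper subsets of $A$. It therefore lies in $\mathcal V_k$ and equals $P_ku_A$. It follows that $\rho=u_A-P_ku_A$ is orthogonal to $u_T-u_{\{i\}}$ whenever $i\in T\in\mathcal I$.

Interpret $\mathrm{Beta}(0,k+1)$ and $\mathrm{Beta}(k+1,0)$ as point masses at 0 and 1. For any game $f$, define

$$\Psi(f)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}\,\mathbb E\,f(R\cup S),$$

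where, in the term indexed by $R$, the set $S\subseteq D\setminus A$ is $p$-random with $p\sim\mathrm{Beta}(|R|,k+1-|R|)$.

We have $\rho=\mathbb Ew_A$. By (4), $\Pr[R_A=R]$ is proportional to $1/B(|R|,k+1-|R|)$ for $\emptyset\ne R\subsetneq A$. For $f\in\mathcal U$, the terms $R=\emptyset$ and $R=A$ of $\Psi(f)$ vanish. Equations (1) and (6) then show that $\langle\rho,f\rangle_\mu$ is a fixed positive multiple of $\Psi(f)$.

Put $a=|A\setminus T|$ and $b=|T\setminus A|$. Then

$$\Psi(u_T)=\frac1{(k+1)_b}\sum_{r=0}^a(-1)^{a-r}\binom ar\,(k+1-a+r)_b.$$

The sum is an $a$-th forward difference of $x\mapsto(x)_b$. It is zero if $b<a$, and equals $\frac{b!}{(b-a)!}(k+1)_{b-a}>0$ if $b\ge a$. The latter condition is equivalent to $|T|\ge k+1$.

So $\Psi(u_{\{i\}})=0$, and any $T\in\mathcal I$ with $|T|>k$ would give $\langle\rho,u_T-u_{\{i\}}\rangle_\mu>0$. This contradicts orthogonality, and hence $\mathcal I=\mathcal I_{\le k}$. ∎
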